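# A short proof of a corrected convergence theorem for an interior-point penalty active-set trust-region algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem for El-Sobky's interior-point penalty active-set trust-region algorithm, under three conditions that the published proof uses but the published statement omits. They are that the penalty parameters are bounded, the model Hessians are bounded, and the damping factors tend to one. The statement as printed is false, and three examples show that none of the conditions can be deleted. The proof needs one elementary lemma and no analysis of changes in the active set.

**Keywords:** active set; penalty method; Coleman–Li scaling; trust region; global convergence.

## 1. Introduction

This paper concerns the nonlinear program

$$
\begin{aligned}
\text{minimize}\quad & f(x)\\
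\text{subject to}\quad & a_i(x)=0\ \ (i\in E),\qquad a_i(x)\le 0\ \ (i\in I),\qquad \alpha\le x\le\beta .
\end{aligned}
\tag{1.1}
$$

Here $E$ and $I$ partition $\{1,\dots,m\}$, the bounds $\alpha<\beta$ may have infinite entries, and $F=\{x:\alpha\le x\le\beta\}$. As in [1], the functions $f,a_i:\mathbb R^n\to\mathbb R$ are twice continuously differentiable.

El-Sobky [1] proposed a trust-region algorithm for (1.1). It combines the active-set matrix of Dennis, El-Alem and Williamson [2], the scaling of Coleman and Li [3], and a penalty update due to Yuan [4]. The main result, Theorem 9.1 of [1], asserts under the assumptions GA1–GA3 recalled below that

$$
\liminf_{k\to\infty}\big(\|Z_k\nabla f_k\|+\|Z_k\nabla A_kW_kA_k\|\big)=0. \tag{1.2}
$$

Read literally, this assertion is false. For the problem of minimizing $u$ subject to $u=0$, the first term in (1.2) always equals 1. The proof in [1] uses three further facts: the penalty parameters are bounded, the model Hessians are bounded, and the damping factors tend to one. We prove (1.2) under exactly these conditions, for every choice of steps that the algorithm allows. We also show that (1.2) can fail when any one of them is removed.

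The proof in [1] rests on eight lemmas (6.1–6.5 and 8.1–8.3), and three of their proofs are referred to other papers. Two observations shorten it. First, the penalty function has a locally Lipschitz gradient, so consecutive active sets need never be compared. Second, only two trials of each iteration matter: the accepted one and the last rejected one.

The tools are classical. The Cauchy decrease estimate and the summation argument go back to Powell [5]; see also [6]. Restarting each iteration with a radius above a fixed threshold, so that a small radius implies a rejection, is a device used by Friedlander, Martínez and Santos [7]. A recent account of radius arguments for unconstrained problems is [8]. What is added here is the treatment of the penalty test, the damping and the scaling, together with the counterexamples.

Sections 2 and 3 recall the model and the algorithm, and Section 4 lists the assumptions. Section 5 contains the lemma. Section 6 is a short complement on unbounded penalty parameters. The main theorem is proved in Section 7, the counterexamples are in Section 8, and Section 9 concludes.

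A subscript $k$ indicates evaluation at the iterate $x_k$. Vector norms are Euclidean and matrix norms are the induced ones.

## 2. The scaled quadratic model

Let $A=(a_1,\dots,a_m)^T$, and let $\nabla A$ have columns $\nabla a_i$. Let $W(x)$ be the diagonal matrix whose $i$th entry is 1 if $i\in E$ or $a_i(x)\ge0$, and 0 otherwise. For $r>0$ the penalty function is

$$
\phi(x;r)=f(x)+\frac r2\|W(x)A(x)\|^2
=f(x)+\frac r2\sum_{i\in E}a_i(x)^2+\frac r2\sum_{i\in I}\max\{a_i(x),0\}^2 .
$$

The last expression shows that $\phi\ge f$ and that $\nabla\phi=\nabla f+r\nabla A\,WA$. The entries of $WA$ are $a_i$ or $\max\{a_i,0\}$, so $\nabla\phi(\cdot\,;r)$ is Lipschitz continuous on every ball.

Let $Z_k=\operatorname{diag}(z_k)$, where

$$
\big(z_k^{(j)},\psi_k^{(j)}\big)=
\begin{cases}
\big((x_k^{(j)}-\alpha^{(j)})^{1/2},\,1\big) & \text{if }\partial_j\phi(x_k;r_k)\ge0\text{ and }\alpha^{(j)}>-\infty,\\
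\big((\beta^{(j)}-x_k^{(j)})^{1/2},\,-1\big) & \text{if }\partial_j\phi(x_k;r_k)<0\text{ and }\beta^{(j)}<\infty,\\
(1,0) & \text{otherwise.}
\end{cases}
$$

For a constant $K_0$ depending only on the finite bounds,

$$
\|Z_k\|\le K_0(1+\|x_k\|). \tag{2.1}
$$

Put

$$
g_k=Z_k\nabla\phi(x_k;r_k),\qquad c_k=Z_k\nabla A_kW_kA_k,\qquad\text{so that}\qquad Z_k\nabla f_k=g_k-r_kc_k. \tag{2.2}
$$

Given a symmetric approximation $H_k$ of $\nabla^2f_k$, the model Hessian and the model decrease are

$$
B_k=Z_k\big(H_k+r_k\nabla A_kW_k\nabla A_k^T\big)Z_k+\operatorname{diag}(\nabla\phi(x_k;r_k))\operatorname{diag}(\psi_k),
$$

$$
P_k(s)=-g_k^Ts-\tfrac12s^TB_ks .
$$

In the notation of [1], $P_k(s)=q_k(0)-q_k(Z_ks)$.

## 3. The trust-region algorithm

We restate Algorithm 3.3 of [1]. Its parameters satisfy $0<\eta_1<\eta_2<1$, $0<\alpha_1<1<\alpha_2$, $0<\delta_{\min}<\delta_{\max}$, $0<\gamma\le1$ and $\sigma>0$.

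### 3.1. Computing a trial step

For a radius $\delta$, the Cauchy step $s^{cp}$ maximizes $P_k$ over the nonnegative multiples of $-g_k$ of norm at most $\delta$. A trial step is any $s$ with

$$
\|s\|\le\delta,\qquad P_k(s)\ge\gamma P_k(s^{cp}). \tag{3.1}
$$

Let $\tau$ be the largest number in $(0,1]$ with $x_k+\tau Z_ks\in F$. If this point is interior, set $\theta=1$. Otherwise choose $\theta\in(0,1)$ with $\theta\ge1-\sigma\|Z_ks\|$. The damping factor, written $\tilde\tau$ in [1], is $t=\theta\tau\in(0,1]$. The predicted and actual reductions are

$$
\mathrm{Pred}=P_k(ts),\qquad \mathrm{Ared}=\phi(x_k;r_k)-\phi(x_k+tZ_ks;r_k).
$$

### 3.2. Testing the step and updating the parameters

**Algorithm 3.1.** Start from $x_0\in\operatorname{int}F$, $r_0=1$ and a radius in $[\delta_{\min},\delta_{\max}]$. For $k=0,1,\dots$ do the following.

*Step 1.* Compute a trial step $s$. Accept it if $\mathrm{Pred}>0$ and $\mathrm{Ared}\ge\eta_1\mathrm{Pred}$. Otherwise repeat Step 1 with radius $\alpha_1\|s\|$.

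*Step 2.* Let $s_k,t_k,\delta_k,\mathrm{Pred}_k,\mathrm{Ared}_k$ denote the data of the accepted trial. Set $x_{k+1}=x_k+t_kZ_ks_k$.

*Step 3.* If $\mathrm{Ared}_k<\eta_2\mathrm{Pred}_k$, the next radius is $\max\{\delta_k,\delta_{\min}\}$. Otherwise it is $\min\{\delta_{\max},\max\{\delta_{\min},\alpha_2\delta_k\}\}$.

*Step 4.* Set $r_{k+1}=r_k$ if

$$
\mathrm{Pred}_k\ge\|c_k\|\min\{\|c_k\|,\delta_k\}, \tag{3.2}
$$

and set $r_{k+1}=2r_k$ otherwise.

Every iteration thus begins with a radius in $[\delta_{\min},\delta_{\max}]$, and $0<\delta_k\le\delta_{\max}$. Since (1.2) is a statement about an infinite sequence of iterates, we omit the stopping tests and consider such a sequence.

## 4. Assumptions

Let $\Omega$ be a convex set containing all iterates and trial points. The assumptions stated in [1] are these.

- **GA1.** The functions $f$ and $a_i$ are twice continuously differentiable on $\Omega$.
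- **GA2.** The functions $f,\nabla f,\nabla^2f,a_i,\nabla a_i$ are bounded on $\Omega$.
- **GA3.** $\sup_k\|H_k\|<\infty$.

The proof of Theorem 9.1 in [1] also uses the following.

- **C1.** $\sup_kr_k<\infty$.
- **C2.** $\sup_k\|B_k\|/r_k<\infty$.
- **C3.** $t_k\to1$.

C1 is the standing hypothesis of Section 8 of [1], and it is carried into the proof of Theorem 9.1. Given C1, condition C2 says that $\{B_k\}$ is bounded, which is asserted in the proof of Lemma 8.1 there. C3 is asserted just after inequality (9.3) there.

Under GA2 and GA3, condition C2 holds whenever $\{Z_k\}$ is bounded, for instance when $F$ is bounded. If there are no finite bounds, then $Z_k$ is the identity and $t_k=1$, so both C2 and C3 hold.

## 5. A lemma on the predicted reduction

**Lemma 5.1.** *Let $b>0$ and $\|B_k\|\le b$. Every trial of iteration $k$, with radius $\delta$, step $s$ and damping factor $t$, satisfies*

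$$
P_k(s)\ge\frac\gamma2\|g_k\|\min\Big\{\delta,\frac{\|g_k\|}b\Big\},
\qquad
\mathrm{Pred}\ge t\Big[P_k(s)-\frac b2(1-t)\|s\|^2\Big].
$$

**Proof.** Let $\ell=\min\{\delta,\|g_k\|/b\}$. The step of length $\ell$ along $-g_k$ has model decrease at least $\ell\|g_k\|-\frac12b\ell^2\ge\frac12\ell\|g_k\|$. With (3.1) this gives the first inequality. The second follows from the identity $P_k(ts)=tP_k(s)+\frac12t(1-t)s^TB_ks$. ∎

## 6. Convergence when $r_k$ is unbounded

When C1 fails, $Z_k\nabla f_k$ need not become small. For descent steps, the following result gives a substitute in which $\nabla f_k$ is replaced by the gradient of the penalty function. It is not used in the proof of the main theorem.

**Proposition 6.1.** *Assume GA1–GA3. Assume also that $\{Z_k\}$ is bounded, $\inf_kt_k>0$, and $g_k^Ts_k\le0$ for all $k$. If $r_k\to\infty$, then $\|c_k\|=O(r_k^{-1})$ and $\|g_k\|=O(r_k^{-1/2})$ along the iterations at which $r_k$ is doubled.*

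**Proof.** There are constants with $\|B_k\|\le br_k$ and $\|Z_k\nabla f_k\|\le M$. Since $g_k^Ts_k\le0$, we have $\mathrm{Pred}_k\ge t_k^2P_k(s_k)$. Put $\kappa=\frac\gamma2\inf_kt_k^2$. Whenever (3.2) fails, Lemma 5.1 gives

$$
\kappa\|g_k\|\min\{\delta_k,\|g_k\|/(br_k)\}<\|c_k\|\min\{\delta_k,\|c_k\|\}.
$$

So either $\kappa\|g_k\|<\|c_k\|$ or $\kappa\|g_k\|^2<br_k\|c_k\|^2$. In both cases $\|g_k\|\le K\sqrt{r_k}\,\|c_k\|$ for a constant $K$. By (2.2), $r_k\|c_k\|\le M+K\sqrt{r_k}\,\|c_k\|$. Once $\sqrt{r_k}\ge2K$, this yields $\|c_k\|\le2M/r_k$ and $\|g_k\|\le2KM/\sqrt{r_k}$. ∎

## 7. Global convergence when $r_k$ is bounded

**Theorem 7.1.** *Let Algorithm 3.1, applied to problem (1.1), generate an infinite sequence satisfying C1–C3. If GA1–GA3 hold, or merely if $\inf_kf(x_k)>-\infty$, then*

$$
\liminf_{k\to\infty}\big(\|Z_k\nabla f_k\|+\|Z_k\nabla A_kW_kA_k\|\big)=0 .
$$

**Proof.** Throughout, $k$ is sufficiently large. By C1, $r_k$ equals a constant $r$, so (3.2) holds. By C2, $\|B_k\|\le b$ for some $b>0$. Suppose the conclusion is false. Then (2.2) gives $\varepsilon>0$ with $\max\{\|g_k\|,\|c_k\|\}\ge\varepsilon$.

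*The accepted trial.* If $\|c_k\|\ge\varepsilon$, then (3.2) gives $\mathrm{Pred}_k/\delta_k\ge\varepsilon\min\{1,\varepsilon/\delta_{\max}\}$. If $\|g_k\|\ge\varepsilon$, then Lemma 5.1 gives

$$
\frac{\mathrm{Pred}_k}{\delta_k}\ge t_k\Big[\frac{\gamma\varepsilon}2\min\Big\{1,\frac{\varepsilon}{b\delta_{\max}}\Big\}-\frac b2(1-t_k)\delta_{\max}\Big],
$$

and the right side has a positive limit by C3. Hence there is $\kappa>0$ with

$$
\kappa\delta_k\le\mathrm{Pred}_k\le\|g_k\|\delta_k+\tfrac12b\delta_k^2, \tag{7.1}
$$

where the upper bound comes from the definition of $P_k$.

Iteration $k$ therefore lowers $\phi(\cdot\,;r)$ by at least $\eta_1\kappa\delta_k$. Since $\phi(x_k;r)\ge f(x_k)$ is bounded below, $\sum_k\delta_k<\infty$. In particular $\delta_k\to0$, and (7.1) gives $\|g_k\|\ge\kappa/2$. Moreover, by (2.1),

$$
1+\|x_{k+1}\|\le(1+\|x_k\|)(1+K_0\delta_k),
$$

so $\{x_k\}$ and $\{Z_k\}$ are bounded.

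*The last rejected trial.* Since $\delta_k<\delta_{\min}$, iteration $k$ contains a rejected trial. Let $s$, $t$, Pred and Ared belong to the last one. Then $0<\|s\|=\delta_k/\alpha_1\to0$. The radius of this trial is at least $\|s\|$, and $\|g_k\|\ge\kappa/2$, so Lemma 5.1 gives

$$
\mathrm{Pred}\ge t\|s\|\Big(\frac{\gamma\kappa}4-\frac b2\|s\|\Big)\ge\frac{\gamma\kappa}8\,t\|s\|>0 .
$$

The points $x_k$ and $x_k+tZ_ks$ lie in a fixed ball. Let $L$ be a Lipschitz constant of $\nabla\phi(\cdot\,;r)$ on that ball. Both reductions have the linear part $-t\,g_k^Ts$, so

$$
|\mathrm{Ared}-\mathrm{Pred}|\le\tfrac12\big(L\|Z_k\|^2+b\big)t^2\|s\|^2 .
$$

Thus $\mathrm{Ared}/\mathrm{Pred}\to1$. Since $\eta_1<1$, this trial passes the test of Step 1 for large $k$. That contradicts its rejection. ∎

**Remark 7.2.** The proof also avoids two gaps in [1] that are separate from C1–C3. Lemma 6.1 there uses $P_k(ts)\ge tP_k(s)$, which fails when $s^TB_ks<0$ and $0<t<1$. The correction term in Lemma 5.1 accounts for this. Lemma 8.1 there assumes that $\|g_k\|+\|c_k\|$ is bounded away from zero, but its proof treats only the case in which $\|g_k\|$ is. Inequality (7.1) covers the other case, and it uses the penalty test only for accepted steps.

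## 8. Counterexamples

In each example $n=2$, $m=1$ and $x=(u,v)$. We take $\delta_{\min}=5$ and $\sigma=\frac12$, and the other parameters are arbitrary. Every first trial will be accepted, so all radii are at least 5. Each example satisfies GA1–GA3 and two of C1–C3, and violates (1.2).

**Example 8.1 (C1 cannot be deleted).** Minimize $f=u$ subject to $a_1=u=0$, with no bounds. Let $x_0=(-2,0)$, and let $H_k$ be the identity. Then $Z_k$ is the identity, $t_k=1$, $g_k=(1+r_ku_k,0)$ and $B_k=\operatorname{diag}(1+r_k,1)$. So C2 and C3 hold.

The step $s_k=-B_k^{-1}g_k$ gives $u_{k+1}=(u_k-1)/(1+r_k)$ and $v_{k+1}=0$. By induction,

$$
-2\le u_k<u_{k+1}<-1/r_k\le-1/r_{k+1}.
$$

Hence $0<\|s_k\|<2$, and $s_k$ maximizes $P_k$ in the trust region. It is accepted because $\mathrm{Pred}_k>0$ and $\mathrm{Ared}_k=\mathrm{Pred}_k+\frac12\|s_k\|^2$. Assumptions GA1–GA3 hold on $\Omega=[-2,0]\times[-1,1]$, but $\|Z_k\nabla f_k\|=1$ for every $k$.

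In the next two examples the only constraint besides the bounds is the inactive inequality $a_1\equiv-1\le0$. Then $\phi=f$, $c_k=0$ and $r_k=1$, so C1 holds.

**Example 8.2 (C2 cannot be deleted).** Impose the bounds $u,v\ge0$. Let $f$ be a twice continuously differentiable function of $u$ alone, with

$$
f=\frac{1+\sin2\pi u}{\sqrt u}\qquad\text{for }u\ge1 .
$$

Then GA1 and GA2 hold on $\Omega=[1,\infty)^2$. We show that the algorithm can generate $x_k=(j^2,j^2)$, where $j=k+1$. At this point

$$
f_k=1/j,\qquad Z_k=\operatorname{diag}(j,j),\qquad g_k=(p,0),\qquad p=2\pi-\frac1{2j^2}\in(5,7).
$$

Set

$$
d=\frac1{j(j+1)},\qquad\lambda=2+\frac1j,\qquad\mu=\frac{p^2}{2d},\qquad\nu=\mu+\frac{2(p\lambda+d)}{\lambda^2},
$$

and take $H_k=j^{-2}\operatorname{diag}(\mu-p/j,\,-\nu)$. Since $\mu$ and $\nu$ are $O(j^2)$, GA3 holds. Also $B_k=\operatorname{diag}(\mu,-\nu)$.

The step $s_k=(\lambda,\lambda)$ satisfies (3.1), because $\|s_k\|\le3\sqrt2<5$ and

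$$
P_k(s_k)=-p\lambda+\tfrac12\lambda^2(\nu-\mu)=d=\frac{p^2}{2\mu}\ge P_k(s^{cp}).
$$

It leads to the interior point $((j+1)^2,(j+1)^2)$, so $t_k=1$ and C3 holds. It is accepted because $\mathrm{Ared}_k=d=\mathrm{Pred}_k$. Nevertheless $\|Z_k\nabla f_k\|=p>5$ for every $k$.

**Example 8.3 (C3 cannot be deleted).** Let $f=\frac12(u-2v)^2+\frac12v^2$, with the single bound $u\ge1$. Take $H_k=\nabla^2f$ and $x_0=(2,2)$.

Suppose $x_k=(\rho,\rho)$ with $1<\rho\le2$. Then $\nabla f_k=\rho\,(-1,3)$, so $Z_k$ is the identity, $\psi_k=0$ and $B_k=\nabla^2f$. The step $s_k=-x_k$ has norm less than 5 and maximizes $P_k$. It meets the boundary of $F$ at $(1,1)$. The value $\theta=\frac12$ is allowed because $\sigma\|s_k\|>\frac12$, and it makes $x_{k+1}$ the midpoint of $x_k$ and $(1,1)$. The step is accepted because $\mathrm{Ared}_k=\mathrm{Pred}_k>0$.

Thus $x_k=(1+2^{-k})(1,1)$. Assumptions GA1–GA3 hold on $\Omega=[1,2]^2$, and C2 holds, but $\|Z_k\nabla f_k\|>\sqrt{10}$ for every $k$. Here the iterates converge to a nonstationary point of a strictly convex quadratic problem, although the Hessians and the subproblem solutions are exact.

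## 9. Concluding remarks

Theorem 9.1 of [1] does not hold under GA1–GA3 alone. With the three conditions that its published proof uses, it follows from Lemma 5.1 and an examination of two trials per iteration. None of the three conditions follows from GA1–GA3 and the other two.

Example 8.3 points to a weakness of the algorithm itself: the decrease condition (3.1) is imposed before the step is damped. Coleman and Li [3] impose their decrease condition on the feasible step. Making the same change here is a natural way to try to remove C3.
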